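# A Hidden Potential and Exact Convergence Thresholds for Truncated Back-propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated back-propagation replaces the hypergradient of a bilevel problem by a vector field that is generally not a gradient. Its exact convergence is usually argued by showing that it descends the upper-level objective. We ask whether it descends some other function. We prove that a composition of gradient maps lies within an explicit relative error of a single gradient, and we find the best constant for any number of maps. For strongly convex problems in which the hyperparameter sets the linear term of the lower-level objective, this gives sharp conditions for global linear convergence. The conditions extend into the range where descent fails, and for quadratic lower levels they determine the truncation depth exactly. For a stack of lower-level problems, one-step truncation converges whenever the product of all condition numbers is at most $e^{\pi\sqrt3}$, and this constant is optimal.

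## 1 INTRODUCTION

Gradient-based hyperparameter optimization and meta learning lead to problems of the form

$$\min_\lambda F(\lambda):=f(w_T(\lambda)),\qquad w_{t+1}=w_t-\gamma\nabla_w g(w_t,\lambda), \tag{1}$$

with upper-level objective $f$ and lower-level objective $g$. To save memory, $K$-step truncated back-propagation ($K$-RMD) differentiates only the last $K$ of the $T$ steps.

Shaban et al. [12] showed that the resulting bias decays exponentially in $K$. Later work refined such error estimates and studied the error that short loops leave [3, 8, 9, 11]. Shaban et al. also stated a stronger result (their Theorem 2). Suppose $f$ does not depend directly on $\lambda$ and the mixed derivative of $g$ has full column rank. Then, for small $\gamma$ and large $T$, every depth $K\ge1$ should reach an exact stationary point. Their argument is that the truncated gradient is a descent direction for $F$. Fung et al. [6] and Geng et al. [7] proved descent for general implicit models under additional bounds on conditioning.

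Some additional hypothesis is needed, because the statement of [12] fails on a two-dimensional problem (Section 4.1). Descent of $F$, however, is only one way to converge. This suggests a question: *is the truncated gradient a descent direction for some other function, and exactly when?*

We answer it for lower-level objectives of the form

$$g(w,\lambda)=\ell(w)-\langle w,\Psi(\lambda)\rangle . \tag{2}$$

The truncated update is then built from a composition of gradient maps. We construct an optimal potential for any such composition and derive the thresholds in Table 1. They depend on the conditioning of $f$, which descent conditions ignore.

**Table 1.** Sharp conditions for $1$-RMD with a long horizon. Each $s$ equals $(\kappa-1)/(\kappa+1)$ for a condition number $\kappa$ defined in Section 2.1. The first row follows from [13].

| Guarantee | Condition | Threshold if all $\kappa$ are equal |
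|---|---|---|
| Descent of $F$ | $s_g^2+s_B^2<1$ | $3+2\sqrt2\approx5.83$ |
| Convergence, nonlinear $\Psi$ | $s_g^2s_f^2+s_B^2<1$ | $\approx 8.35$ |
| Convergence, affine $\Psi$ | $s_g^2+s_f^2+s_B^2<2$ | $5+2\sqrt6\approx9.90$ |

### 1.1 Applications

**Learned regularization.** Consider a smooth convex training loss plus $\sum_j\rho_j\|w_j-\lambda_j\|^2$, with fixed weights $\rho_j$ and learned centers $\lambda_j$. Up to a term independent of $w$, this is (2) with linear $\Psi$.

**Optimization layers.** When a network predicts the cost vector of an unconstrained strongly convex program, we obtain (2) with nonlinear $\Psi$.

## 2 BILEVEL OPTIMIZATION

### 2.1 Setup

A family of symmetric matrices has *condition number at most $\kappa$* if all their spectra lie in one interval $[m,\kappa m]$ with $m>0$. For a $C^2$ function, the term refers to its Hessians. We always take $\kappa>1$ and write

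$$s(\kappa)=\frac{\kappa-1}{\kappa+1},\qquad c(\kappa)=\frac{2\sqrt\kappa}{\kappa+1},\qquad s^2+c^2=1.$$

Subscripts carry over, so that $s_f=s(\kappa_f)$.

Let $\lambda\in\mathbb R^N$ and $w\in\mathbb R^M$. We assume throughout that:

- $\ell$ is $C^2$ with $\alpha I\preceq\nabla^2\ell\preceq\beta I$, and $\kappa_g=\beta/\alpha$.
- $f$ is $C^2$ with condition number at most $\kappa_f$.
- $E(\lambda)=\nabla_\lambda\Psi\in\mathbb R^{N\times M}$ is Lipschitz, and the matrices $E^\top E$ have condition number at most $\kappa_B$.
- $w_0$ is fixed and $0<\gamma\le1/\beta$.

The third assumption is a uniform version of the rank assumption in [12]. The function $F$ need not be convex.

With $A_t=I-\gamma\nabla^2\ell(w_{t-1})$, the $K$-RMD iteration is

$$\lambda_{\tau+1}=\lambda_\tau-\eta_\tau h_{T-K}(\lambda_\tau),\qquad h_{T-K}=\gamma E\sum_{t=T-K+1}^{T}A_{t+1}\cdots A_T\,\nabla f(w_T). \tag{3}$$

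We say it *converges exactly* if, for every bounded set of initial points, there are $\bar\eta,r,C>0$ such that all step sizes in $(0,\bar\eta]$ give

$$F(\lambda_{\tau+1})-\min f\le C e^{-r(\eta_1+\dots+\eta_\tau)}.$$

Constant steps then give linear convergence to the global minimum.

### 2.2 The truncated hypergradient as a composition

First take $K=1$, an affine $\Psi$, and an exact lower-level solve. With $z=\Psi(\lambda)$, the solution is $\nabla\ell^*(z)$, where $\ell^*$ is the convex conjugate. Then (3) reads

$$z\leftarrow z-\eta\gamma\,E^\top E\,\nabla f(\nabla\ell^*(z)).$$

This direction is a composition of three gradient maps, the last of them linear.

Next let $\ell$ be quadratic, with any $K$ and $T$. Put

$$A=I-\gamma\nabla^2\ell,\qquad \Sigma_K=\sum_{j<K}A^j,\qquad Z=\nabla_\lambda w_T=\gamma E\Sigma_T,\qquad S=\Sigma_T^{-1}\Sigma_K.$$

Then

$$\nabla F=Z\,\nabla f(w_T),\qquad h_{T-K}=ZS\,\nabla f(w_T). \tag{4}$$

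For affine $\Psi$, the point $w_T$ moves along $-Z^\top Z\,S\,\nabla f$, which again involves three gradient maps.

## 3 TRUNCATED BACK-PROPAGATION

### 3.1 General properties

We first study arbitrary compositions. For $n\ge2$ and condition numbers $\kappa_1,\dots,\kappa_n$, define

$$\Theta=\min\Big\{\sum_{k=1}^n\arccos(c_k\cos\psi_k)\ :\ \psi_k\ge0,\ \sum_{k=1}^n\psi_k=\frac\pi2\Big\}. \tag{5}$$

**Theorem 1.** *Let $\phi_k:\mathbb R^M\to\mathbb R$ be $C^2$ with condition number at most $\kappa_k$. Let $\Gamma=\nabla\phi_n\circ\cdots\circ\nabla\phi_1$, and let $x^*$ be its unique zero.*

1. *If $\Theta<\pi$, there is a $C^1$ function $V$ such that, for all $x$,*
$$\|\nabla V(x)-\Gamma(x)\|\le|\cos\Theta|\,\|\Gamma(x)\| \tag{6}$$
*and $C^{-1}\|x-x^*\|^2\le V(x)\le C\|x-x^*\|^2$. Here $C$ depends only on the Hessian bounds.*
2. *The constant in (6) cannot be lowered, even for quadratics on $\mathbb R^2$.*
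3. *If $\Theta\ge\pi$, there are such quadratics on $\mathbb R^2$, with $x^*=0$, and a norm that no step $x\mapsto x-\eta\Gamma(x)$ decreases, for any $\eta\in\mathbb R$.*

The proof is in Appendix A. To see where (5) comes from, imagine a periodic orbit of $\dot x=-\Gamma(x)$. Over one period, the input and output of a gradient map are orthogonal to the time derivatives of both. Mixing each intermediate signal with its derivative gives a path from $\dot x$ to $\Gamma(x)=-\dot x$ whose $k$th step turns by at most $\arccos(c_k\cos\psi_k)$. The endpoints are antipodal, so the orbit requires $\Theta\ge\pi$. The proof turns this averaged argument into a pointwise inequality.

The angle can be evaluated in the cases we need (Appendix B).

**Proposition 1.**

1. *For $n=2$, we have $\Theta<\pi$ and $\cos\Theta=-s_1s_2$.*
2. *For $n=3$, the number $\Theta-\pi$ has the same sign as $s_1^2+s_2^2+s_3^2-2$.*
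3. *For every $n$, $\prod_k\kappa_k\le e^{\pi\sqrt3}$ implies $\Theta<\pi$. No larger constant works for all $n$.*

For $n=2$ the potential is simple. Normalize so that $\nabla\phi_k(0)=0$ and the Hessian spectra lie in $[\kappa_k^{-1/2},\kappa_k^{1/2}]$. With $y=\nabla\phi_1(x)$,

$$V=c_2\phi_1(x)+c_1\phi_2(y)-\tfrac12c_1c_2\|y\|^2,\qquad \Gamma-\nabla V=(I-c_1\nabla^2\phi_1(x))(\Gamma-c_2y).$$

The two factors have norms at most $s_1$ and $s_2\|\Gamma\|$, so the two distortions multiply.

### 3.2 Convergence

We begin with the regime of [12]: fixed depth, small lower-level step and long horizon.

**Theorem 2.** *Suppose that either*

- *(a) $\Psi$ is affine and $s_g^2+s_f^2+s_B^2<2$, or*
- *(b) $s_g^2s_f^2+s_B^2<1$.*

*Then there is $\delta>0$ such that, whenever $(K-1)\gamma\beta\le\delta$, $K$-RMD converges exactly for all sufficiently large $T$.*

For $K=1$ this allows every $\gamma\le1/\beta$. The horizon is finite and does not depend on the target accuracy.

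For quadratic lower levels we can treat every depth and horizon.

**Theorem 3.** *Let $\ell$ be quadratic and $1\le K<T$. Let the matrices $Z^\top Z$ have condition number at most $\kappa_Z$, and put*

$$\kappa_K=\frac{\zeta(1-\gamma\beta)}{\zeta(1-\gamma\alpha)},\qquad \zeta(a)=\frac{1-a^K}{1-a^T}.$$

*Then $K$-RMD converges exactly if either*

- *(a) $\Psi$ is affine and $s_K^2+s_f^2+s_Z^2<2$, or*
- *(b) $s_K^2s_f^2+s_Z^2<1$.*

Both theorems are proved in Appendix C. To read off the depth, take $\gamma=1/\beta$ and $\rho=1-1/\kappa_g$. The conditions of Theorem 3 become

$$\rho^K<\frac{2\theta+(1-\theta)\rho^T}{1+\theta},\qquad \theta=\sqrt{c_Z^2+c_f^2}\ \text{ in (a)},\qquad \theta=c_Z/s_f\ \text{ in (b)}. \tag{7}$$

If $\theta\ge1$, every depth works. In case (a), a depth of $\frac12\kappa_g\log\min\{\kappa_Z,\kappa_f\}$ always suffices. A well-conditioned $f$ therefore compensates for an arbitrarily ill-conditioned parametrization.

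All four thresholds are sharp (Appendix D).

**Theorem 4.** *Fix $\kappa_g,\kappa_f,\kappa_B$ in Theorem 2, or fix $\alpha,\beta,\gamma,K,T,\kappa_f,\kappa_Z$ in Theorem 3.*

1. *Suppose the inequality in (a) is strictly reversed. Then there is a problem with $M=N=2$, quadratic $\ell$ and $f$, and linear $\Psi$ on which $\inf_\tau\|\nabla F(\lambda_\tau)\|>0$ for every non-optimal $\lambda_1$ and all positive step sizes. For Theorem 3 this also holds at equality.*
2. *Suppose the inequality in (b) is strictly reversed. Then there are a problem with $M=4$, $N=5$ and quadratic $\ell$ and $f$, and a bounded set of initial points, with the following property. Every sufficiently small constant step size gives $\inf_\tau\|\nabla F(\lambda_\tau)\|>0$ from some point of that set.*

*For Theorem 2, a single problem serves for all $K,\gamma,T$ with $(K-1)\gamma$ small enough and $\gamma T$ large enough.*

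In particular, for affine $\Psi$, condition (7) is necessary and sufficient for convergence on the whole class.

### 3.3 Relationship with descent conditions and absolute stability

Strang's theorem [13] says that $PP'+P'P\succ0$ for all positive definite $P,P'$ with condition numbers at most $\kappa,\kappa'$ if and only if $s(\kappa)^2+s(\kappa')^2<1$. Applied to $h_{T-K}^\top\nabla F$, it gives the first row of Table 1 in the limit of an exact solve, and $s_K^2+s_Z^2<1$ for (4). Our conditions reduce to these as $\kappa_f\to\infty$ and are strictly weaker for every finite $\kappa_f$. The conditions of [6] and [7] are $\kappa_B\le1/\rho$ and $\kappa_B<\rho^{-K}$, where $\rho$ is the contraction factor. They cover more general fixed-point maps, but they certify descent and so cannot reach this range.

The hard instances in Theorem 1 are linear. This is not automatic: a feedback loop can be stable for every linear gain in a range and still oscillate with a nonlinearity in that range [5]. Building a potential from integrals of the nonlinearities is the idea behind Popov's criterion. Li et al. [10] apply it to mirror descent, which composes two gradient maps and whose flow is always stable. A threshold first appears at three maps.

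Our chain inequality (10) is a discrete Wirtinger inequality in the tradition of [4]. That products of positive definite matrices can rotate goes back to Ballantine [2]. Our planar examples use the rotating ellipses of Abdelgalil and Georgiou [1], with angles chosen to attain (5).

## 4 EXAMPLES

### 4.1 Toy problem

Take $w_0=0$ and

$$\ell(w)=\tfrac12(w_1^2+10w_2^2),\qquad \Psi(\lambda)=(\lambda_1,\ 2\lambda_1+\lambda_2),\qquad f(w)=\tfrac12(w_1-w_2)^2+\tfrac12w_2^2,$$

where subscripts denote coordinates. Let $H$ and $Q$ be the Hessians of $\ell$ and $f$. Then $z=\Psi(\lambda)$ follows $z\leftarrow(I-\eta\gamma K\,\Pi)z$, with $\Pi=E^\top E\,(\Sigma_K/K)\,Q\,(\gamma\Sigma_T)$. As $(K-1)\gamma\to0$ and $\gamma T\to\infty$,

$$\Pi\to E^\top E\,QH^{-1}=\begin{pmatrix}-1&0.3\\-3&0.8\end{pmatrix}.$$

The trace is $-0.2$ and the determinant is $0.1$, so both eigenvalues have negative real part. Every positive step then increases a fixed norm of any $z\ne0$ (Appendix D).

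Replacing $f$ by $\sqrt{1+f}$ only rescales the steps, and it makes the gradients and the bias bounded. The hypotheses of Theorem 2 in [12] then hold, but $\|\nabla F(\lambda_\tau)\|$ stays away from zero in the regime of small $\gamma$ and large $\gamma T$ that its proof uses.

The gap is in Appendix B.1 of [12], which in effect bounds $\|A^j-(1-\gamma\alpha)^jI\|$ by $\|A-(1-\gamma\alpha)I\|^j$. Their toy experiment has $E=H$, so the matrices commute and descent does hold there.

### 4.2 Stacked lower-level problems

Let $w^{(0)}=\Psi(\lambda)$ be affine, and let

$$w^{(j)}=\arg\min_w\ \ell_j(w)-\langle w,w^{(j-1)}\rangle,\qquad j=1,\dots,m,$$

where $\ell_j$ has condition number at most $\kappa_j$. Solve each stage exactly and back-propagate through one gradient step of each. The result is a positive multiple of $E\,\nabla f(w^{(m)})$, so $w^{(0)}$ follows a composition of $m+2$ gradient maps.

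By Theorem 1, Proposition 1 and Lemma A.1 below, small constant steps converge linearly from every initial point whenever

$$\kappa_B\,\kappa_f\,\kappa_1\cdots\kappa_m\le e^{\pi\sqrt3}\approx230.8 .$$

For any larger constant, some stack of planar quadratic problems fails for all step sizes.

## 5 CONCLUSION

Below an explicit threshold, truncated back-propagation decreases a potential that has the same minimizers as $F$, even when it does not decrease $F$. Above the threshold it can fail.

The results concern deterministic problems with strongly convex $f$, a full-rank parametrization, and a lower-level Hessian that does not depend directly on $\lambda$. The horizon in Theorem 2 is not explicit, and equality is settled only for Theorem 3(a). The sharp depth for nonquadratic $\ell$ when $(K-1)\gamma\beta$ is not small remains open.

# Appendix

## A Proof of Theorem 1

### A.1 The optimal angles

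Fix a minimizer $\psi$ in (5) and put $d_k=\arccos(c_k\cos\psi_k)$. The $k$th summand has derivative $c_k\sin\psi_k/\sin d_k$, which vanishes at $\psi_k=0$ and is positive on $(0,\pi/2]$. If some $\psi_k$ were zero, moving a little mass to it from a positive coordinate would lower the sum.

Hence $0<\psi_k<d_k<\pi/2$ and $\Theta>\pi/2$. The minimizer is interior, so the derivatives share a common value:

$$\nu=\frac{c_k\sin\psi_k}{\sin d_k}=\frac{\tan\psi_k}{\tan d_k}\in(0,1)\qquad\text{for all }k. \tag{8}$$

### A.2 The potential

Assume $\Theta<\pi$. Each $\nabla\phi_k$ is a bijection, so $\Gamma$ has exactly one zero. Write $x_0=x$ and $x_k=\nabla\phi_k(x_{k-1})$.

Translate each $x_k$ so that it vanishes at $x^*$, and rescale $x_1,\dots,x_n$ by positive constants. This preserves gradient maps and condition numbers, and it multiplies $\Gamma$ by a positive constant. So we may assume

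$$\phi_k(0)=0,\qquad\nabla\phi_k(0)=0,\qquad\kappa_k^{-1/2}I\preceq\nabla^2\phi_k\preceq\kappa_k^{1/2}I.$$

A symmetric $P$ within these bounds satisfies $I+P^2\preceq(2/c_k)P$, that is,

$$2\langle p,Pp\rangle\ge c_k\big(\|p\|^2+\|Pp\|^2\big). \tag{9}$$

Fix a vector $v$, and let $y_k$ be the derivative of $x_k$ in the direction $v$. Thus $y_0=v$ and $y_k=\nabla^2\phi_k(x_{k-1})y_{k-1}$. Inequality (9) applies to the pair $(y_{k-1},y_k)$. It also applies to $(x_{k-1},x_k)$, with $P$ the average Hessian on the segment from $0$ to $x_{k-1}$.

For $0<d<\pi$, define

$$q_d(U,U')=\frac{\cos d\,(\|U\|^2+\|U'\|^2)-2\langle U,U'\rangle}{\sin d}.$$

If $d+d'<\pi$, expanding the square verifies

$$q_d(U,U')+q_{d'}(U',U'')-q_{d+d'}(U,U'')=\frac{\|\sin(d+d')\,U'-\sin d'\,U-\sin d\,U''\|^2}{\sin d\,\sin d'\,\sin(d+d')}.$$

By induction, any vectors $U_0,\dots,U_n$ satisfy

$$q_\Theta(U_0,U_n)\le\sum_{k=1}^n q_{d_k}(U_{k-1},U_k). \tag{10}$$

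Put $a_k=\sin(\psi_1+\dots+\psi_k)$ and $b_k=\cos(\psi_1+\dots+\psi_k)$, both nonnegative. Choose $U_k=a_kx_k+b_ky_k$, so that $U_0=v$ and $U_n=\Gamma(x)$. We split $q_{d_k}(U_{k-1},U_k)$ into three parts.

*Terms quadratic in the $x_j$.* By (9) and $\cos d_k=c_k\cos\psi_k$, these are at most

$$\frac{c_k}{\sin d_k}\Big[a_k(a_k\cos\psi_k-a_{k-1})\|x_k\|^2+a_{k-1}(a_{k-1}\cos\psi_k-a_k)\|x_{k-1}\|^2\Big].$$

The two parentheses equal $b_k\sin\psi_k$ and $-b_{k-1}\sin\psi_k$. By (8), the bound is

$$\nu\big(a_kb_k\|x_k\|^2-a_{k-1}b_{k-1}\|x_{k-1}\|^2\big).$$

*Terms quadratic in the $y_j$.* Here $b_k\cos\psi_k-b_{k-1}=-a_k\sin\psi_k$ and $b_{k-1}\cos\psi_k-b_k=a_{k-1}\sin\psi_k$. The same argument gives the bound

$$-\nu\big(a_kb_k\|y_k\|^2-a_{k-1}b_{k-1}\|y_{k-1}\|^2\big).$$

*Mixed terms.* The derivatives of $\phi_k(x_{k-1})$, $\phi_k^*(x_k)$ and $\frac12\|x_k\|^2$ in the direction $v$ are $\langle x_k,y_{k-1}\rangle$, $\langle x_{k-1},y_k\rangle$ and $\langle x_k,y_k\rangle$. The mixed terms therefore equal $-2\langle\nabla W_k(x),v\rangle/\sin d_k$, where

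$$W_k=a_kb_{k-1}\phi_k(x_{k-1})+a_{k-1}b_k\phi_k^*(x_k)-\frac{\cos d_k}{2}\big(a_{k-1}b_{k-1}\|x_{k-1}\|^2+a_kb_k\|x_k\|^2\big).$$

Define

$$V=\sin\Theta\sum_{k=1}^n\frac{W_k}{\sin d_k}. \tag{11}$$

Since $a_0b_0=a_nb_n=0$, the first two bounds telescope to zero. Multiplying (10) by $\sin\Theta$ gives

$$2\langle\nabla V-\Gamma,v\rangle\le|\cos\Theta|\,\big(\|v\|^2+\|\Gamma\|^2\big)\qquad\text{for all }v.$$

Taking $v=(\nabla V-\Gamma)/|\cos\Theta|$ proves (6).

### A.3 Growth of the potential

**Lemma A.1.** *Let $V$ be $C^1$ and let $G$ be $L$-Lipschitz with $G(0)=0$. Suppose $\|\nabla V(x)\|\le L\|x\|$ and $\langle\nabla V(x),G(x)\rangle\ge\mu\|x\|^2$ for all $x$, with $\mu>0$. Then there is $\epsilon_0=\epsilon_0(\mu,L)>0$ such that*

$$V(x-\eta p)\le V(x)-\tfrac12\mu\eta\|x\|^2\quad\text{whenever }0<\eta\le\epsilon_0\text{ and }\|p-G(x)\|\le\epsilon_0\|x\|.$$

*Proof.* For $x'$ on the segment from $x$ to $x-\eta p$, both $\|x'-x\|$ and $\|p-G(x')\|$ are $O(\epsilon_0)\|x\|$. Hence

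$$\langle\nabla V(x'),p\rangle\ge\mu\|x'\|^2-L\|x'\|\,\|p-G(x')\|\ge(\mu-O(\epsilon_0))\|x\|^2,$$

with constants depending only on $\mu$ and $L$. Integrate along the segment. ∎

The map $\Gamma$ is bi-Lipschitz, with constants depending only on the $\kappa_k$. By (6), the pair $(V,\Gamma)$ satisfies the hypotheses of Lemma A.1. Since $V(0)=0$, we also have $V\le C\|x\|^2$.

For the lower bound, let $\phi_k^u=u\phi_k+\frac{1-u}{2}\|\cdot\|^2$ for $u\in[0,1]$. These functions obey the same Hessian bounds. Let $V^u$ be the corresponding potential (11). By induction on $k$,

$$\|x_k^u\|\le C\|x\|,\qquad\|x_k^u-x_k^{u'}\|\le C|u-u'|\,\|x\|.$$

Using $\phi_k^*(x_k)=\langle x_{k-1},x_k\rangle-\phi_k(x_{k-1})$, we obtain $|V^u-V^{u'}|\le C'|u-u'|\,\|x\|^2$.

Suppose $V^u\ge0$ everywhere. Lemma A.1 with $\eta=\epsilon_0$ gives $V^u(x)\ge a\|x\|^2$, where $a>0$ does not depend on $u$. Then $V^{u'}\ge0$ whenever $|u-u'|\le a/C'$.

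The function $V^0$ is a multiple of $\|x\|^2$, and the multiple is positive by (6). Finitely many steps in $u$ give $V=V^1\ge a\|x\|^2$. This proves part 1.

### A.4 The extremal example

This construction works for any value of $\Theta$. Choose $\sigma>0$ with $\sigma+1/\sigma=2/\nu$, and let $R(d)$ denote rotation by $d$. Put

$$J=\begin{pmatrix}0&-\sigma\\1/\sigma&0\end{pmatrix},\qquad D_k=d_1+\dots+d_k,\qquad P_k=R(D_k)\,e^{-\psi_kJ}\,R(-D_{k-1}).$$

Since $J^2=-I$, the matrix $P_k$ is orthogonally similar to $R(d_k)(\cos\psi_k\,I-\sin\psi_k\,J)$. The off-diagonal entries of the latter differ by

$$(2/\nu)\cos d_k\sin\psi_k-2\sin d_k\cos\psi_k,$$

which is zero by (8). Its determinant is $1$, and its trace is

$$2\cos d_k\cos\psi_k+(2/\nu)\sin d_k\sin\psi_k=2\cos\psi_k/\cos d_k=2/c_k.$$

So $P_k$ is symmetric with eigenvalues $\kappa_k^{\pm1/2}$. For $\phi_k(x)=\frac12x^\top P_kx$, the composition is

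$$\Gamma=P_n\cdots P_1=R(\Theta)e^{-\pi J/2}=R(\Theta-\pi)J. \tag{12}$$

The nonzero orbits of $\dot x=Jx$ are closed. Any $C^1$ function $V$ has a maximum on such an orbit, and there $\nabla V\perp Jx$. At that point,

$$\|\nabla V-\Gamma x\|\ge\frac{|\langle\Gamma x,Jx\rangle|}{\|Jx\|}=|\cos\Theta|\,\|\Gamma x\|.$$

This proves part 2.

The angle $\Theta$ is continuous in the $\kappa_k$ and tends to $\pi/2$ as they all tend to $1$. If $\Theta\ge\pi$, we may therefore decrease them until $\Theta=\pi$, which gives $\Gamma=J$. The map $I-\eta J$ multiplies the quadratic form $x^\top\mathrm{diag}(1/\sigma,\sigma)\,x$ by $1+\eta^2$. This proves part 3. ∎

## B Proof of Proposition 1

Put $p_k=\tan\psi_k$ and $\chi=1/\nu>1$. By (8), $\tan d_k=\chi p_k$, so

$$c_k^2=\frac{1+p_k^2}{1+\chi^2p_k^2},\qquad s_k=\sqrt{\chi^2-1}\;p_k\cos d_k. \tag{13}$$

**Part 1.** Both $d_k$ are below $\pi/2$, and $p_1p_2=1$. Hence $\cos\Theta=(1-\chi^2)\cos d_1\cos d_2=-s_1s_2$.

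**Part 2.** Now $p_1p_2+p_2p_3+p_3p_1=1$. Let $\chi_0^2=(p_1+p_2+p_3)/(p_1p_2p_3)$. The addition formula gives

$$\sin\Theta=\chi\,p_1p_2p_3\,(\chi_0^2-\chi^2)\prod_k\cos d_k.$$

Since $0<\Theta<3\pi/2$, the number $\Theta-\pi$ has the sign of $\chi-\chi_0$. Next,

$$1+p_1^2=(p_1+p_2)(p_1+p_3)=p_2p_3\,(1+\chi_0^2p_1^2).$$

So with $\chi_0$ in place of $\chi$, the expressions for $c_k^2$ in (13) become $p_2p_3$, $p_3p_1$ and $p_1p_2$, which sum to $1$. Each expression is strictly decreasing in $\chi$. Hence $\sum_ks_k^2-2=1-\sum_kc_k^2$ also has the sign of $\chi-\chi_0$.

**Part 3.** Let $u_k=\frac12\log\kappa_k$ and $U=\sum_ku_k$, so that $c_k=1/\cosh u_k$. The curve

$$r\mapsto(\cos r\psi,\ \sin r\psi,\ \sinh ru)/\cosh ru,\qquad 0\le r\le1,$$

lies on the unit sphere and has speed $\sqrt{\psi^2+u^2}/\cosh ru$. Its endpoints have inner product $\cos\psi/\cosh u$. Therefore $\arccos(\cos\psi/\cosh u)<\sqrt{\psi^2+u^2}$ for $u>0$.

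Choosing $\psi_k=\pi u_k/(2U)$ in (5) gives $\Theta<\sqrt{\pi^2/4+U^2}$. This bound is at most $\pi$ when $\prod_k\kappa_k=e^{2U}\le e^{\pi\sqrt3}$.

Conversely, take $u_k=U/n$ for all $k$. By (13), the optimal $\psi_k$ are then equal, so

$$\Theta=n\arccos\frac{\cos(\pi/2n)}{\cosh(U/n)}\longrightarrow\sqrt{\pi^2/4+U^2}\qquad(n\to\infty).$$

The limit exceeds $\pi$ when $2U>\pi\sqrt3$. ∎

## C Proofs of Theorems 2 and 3

### C.1 A common convergence lemma

**Lemma C.1.** *Let $\Gamma_0=\nabla\phi_2\circ\nabla\phi_1$ be as in Theorem 1, with zero $z^*$. Let $\Phi:\mathbb R^N\to\mathbb R^M$ have a Lipschitz derivative $Y=\nabla_\lambda\Phi$, with $Y^\top Y$ of condition number at most $\kappa_3$. Suppose that either $\Phi$ is affine and $s_1^2+s_2^2+s_3^2<2$, or $s_1^2s_2^2+s_3^2<1$.*

*There is $\epsilon_1>0$, depending only on the three spectral intervals, with the following property. If $\|u(z)-\Gamma_0(z)\|\le\epsilon_1\|z-z^*\|$ for all $z$, then the iteration*

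$$\lambda_{\tau+1}=\lambda_\tau-\eta_\tau Y(\lambda_\tau)\,u(z_\tau),\qquad z_\tau=\Phi(\lambda_\tau), \tag{14}$$

*satisfies $\|z_{\tau+1}-z^*\|^2\le Ce^{-r(\eta_1+\dots+\eta_\tau)}\|z_1-z^*\|^2$ for all steps in $(0,\bar\eta]$. The constants $C,r,\bar\eta>0$ are uniform over bounded sets of $\lambda_1$.*

*Proof.* Translate so that $z^*=0$. At step $\tau$, put $D=Y(\lambda_\tau)^\top Y(\lambda_\tau)$ and $G=D\Gamma_0$.

In the first case, $D$ is constant and $G$ is a composition of three gradient maps with $\Theta<\pi$. Let $V$ be its potential.

In the second case, let $V$ be the potential of $\Gamma_0$. After rescaling $D$, inequality (9) gives $\langle p,Dp\rangle\ge c_3\|p\|\|Dp\|$. By (6) and Proposition 1,

$$\langle\nabla V,G\rangle\ge(c_3-s_1s_2)\,\|\Gamma_0\|\,\|D\Gamma_0\|,$$

and $c_3>s_1s_2$ by hypothesis.

In both cases, $V$ does not depend on $\tau$, and $(V,G)$ satisfies Lemma A.1 with constants depending only on the spectral intervals.

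By Taylor's theorem, $z_{\tau+1}=z_\tau-\eta_\tau p$ with $p=Du(z_\tau)+O(\eta_\tau\|z_\tau\|^2)$. The remainder vanishes if $\Phi$ is affine. Choose $\epsilon_1$ so that $\|D\|\epsilon_1\le\epsilon_0/2$ for all $D$.

The sublevel set $\{V\le V(z_1)\}$ is bounded. So for small $\bar\eta$, we have $\|p-G(z_\tau)\|\le\epsilon_0\|z_\tau\|$ whenever $z_\tau$ lies in it. Lemma A.1 then gives $V(z_{\tau+1})\le(1-r\eta_\tau)V(z_\tau)$. By induction the iterates stay in the sublevel set, and the bounds on $V$ finish the proof. ∎

### C.2 Proof of Theorem 2

Regard $w_t$ as a function of $z=\Psi(\lambda)$. Put $w_\infty=\nabla\ell^*$, $e_T=w_T-w_\infty$ and $\bar w=\arg\min f$.

**Lemma C.2.** *Fix $\gamma$ and $\delta>0$. For all large $T$, there is a point $z^*$ such that $w_T(z^*)=\bar w$ and $\|e_T(z)-e_T(z^*)\|\le\delta\|z-z^*\|$ for all $z$.*

*Proof.* Let $\bar z=\nabla\ell(\bar w)$ and $\rho=1-\gamma\alpha$. Gradient descent is a $\rho$-contraction, so

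$$\|e_T(z)\|\le\rho^T\|w_0-w_\infty(z)\|\le C\rho^T(1+\|z-\bar z\|). \tag{15}$$

For large $T$, the map $z\mapsto\nabla\ell(\bar w-e_T(z))$ sends the closed unit ball about $\bar z$ into itself. By Brouwer's theorem it has a fixed point $z^*$, and then $w_T(z^*)=\bar w$.

The Jacobians $X_t=\partial w_t/\partial z$ satisfy $X_{t+1}=A_{t+1}X_t+\gamma I$. The Jacobian of $w_\infty$ is $X_\infty=\nabla^2\ell(w_\infty)^{-1}$. Hence

$$\|X_{t+1}-X_\infty\|\le\rho\|X_t-X_\infty\|+\frac\gamma\alpha\|\nabla^2\ell(w_t)-\nabla^2\ell(w_\infty)\|.$$

On the closed ball of radius $2$ about $\bar z$, the last term tends to zero uniformly, by (15) and uniform continuity of $\nabla^2\ell$ on compact sets. So $e_T$ is $\delta$-Lipschitz on that ball for large $T$.

Outside the ball, $\|z-z^*\|\ge1$ and $\|z-\bar z\|\le2\|z-z^*\|$. There (15) gives $\|e_T(z)-e_T(z^*)\|\le5C\rho^T\|z-z^*\|$. ∎

Take $\phi_1(z)=\ell^*(z)+\langle e_T(z^*),z\rangle$ and $\phi_2=f$. Their condition numbers are at most $\kappa_g$ and $\kappa_f$, and $\Gamma_0(z^*)=0$. Iteration (3) is (14) with $\Phi=\Psi$, steps $\gamma K\eta_\tau$, and

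$$u(z)=\frac1K\sum_{t=T-K+1}^TA_{t+1}\cdots A_T\,\nabla f(w_T(z)).$$

Each product has at most $K-1$ factors, each of norm at most $1$ and within $\gamma\beta$ of $I$. So each product is within $(K-1)\gamma\beta\le\delta$ of $I$. If $\nabla f$ is $L_f$-Lipschitz, Lemma C.2 gives

$$\|u(z)-\Gamma_0(z)\|\le L_f\,\delta\,(1+\alpha^{-1}+\delta)\,\|z-z^*\|.$$

The constant $\epsilon_1$ does not depend on $K$, $\gamma$ or $T$. We may therefore fix $\delta$ first, so that Lemma C.1 applies. Finally, $F(\lambda_\tau)-\min f\le C\|z_\tau-z^*\|^2$, because $w_T$ is Lipschitz and $w_T(z^*)=\bar w$. ∎

### C.3 Proof of Theorem 3

The matrix $S$ is symmetric. Its eigenvalues are $\zeta(a)$, where $a\in[1-\gamma\beta,1-\gamma\alpha]$ runs over the eigenvalues of $A$. For $0<a<1$,

$$\frac1{\zeta(a)}-1=\frac{\sum_{j=0}^{T-K-1}a^j}{\sum_{j=1}^Ka^{-j}},$$

which is strictly increasing. So $\zeta$ is strictly decreasing on $[0,1)$, and $S$ has condition number at most $\kappa_K$.

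By (4), iteration (3) is (14) with $\Phi=w_T$, $Y=Z$ and $u=\Gamma_0=S\nabla f$. Apply Lemma C.1 with $\phi_1=f$ and $\phi_2(y)=\frac12y^\top Sy$. ∎

## D Proof of Theorem 4

Let $(\kappa_1,\kappa_2,\kappa_3)$ be $(\kappa_g,\kappa_f,\kappa_B)$ for Theorem 2, and $(\kappa_f,\kappa_K,\kappa_Z)$ for Theorem 3.

**Step 1: Reduction to (14).** Let $P_1,P_2$ be positive definite with condition numbers exactly $\kappa_1,\kappa_2$ and two distinct eigenvalues each. Let $\Phi$ have a Lipschitz derivative $Y$, with $Y^\top Y$ of condition number at most $\kappa_3$. Take $w_0=0$, $\ell=\frac12w^\top Hw$ and $f=\frac12w^\top Qw$, chosen as follows.

- For Theorem 2, let $H=P_1^{-1}$, $Q=P_2$ and $\Psi=\Phi$. Put $\Pi=(\Sigma_K/K)\,Q\,(\gamma\Sigma_T)$. Then $\Pi\to P_2P_1$ as $(K-1)\gamma\to0$ and $\gamma T\to\infty$.
- For Theorem 3, give $H$ the eigenvalues $\alpha$ and $\beta$, with eigenspaces chosen so that $S$ is a positive multiple of $P_2$. Let $Q$ be the multiple of $P_1$ for which $\Pi:=SQ=P_2P_1$. Let $\Psi=(\gamma\Sigma_T)^{-1}\Phi$, so that $w_T=\Phi$.

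In both cases, $K$-RMD is (14) with $u(z)=\Pi z$, up to a constant factor in the step sizes. Also, $\|\nabla F(\lambda)\|$ is at least a positive constant times $\|\Phi(\lambda)\|$. It remains to keep $z_\tau$ away from zero.

**Step 2: Affine parametrization.** Take $P_1,P_2,P_3$ from Appendix A.4 with $n=3$, and let $\Phi(\lambda)=P_3^{1/2}\lambda$. Then $z_{\tau+1}=(I-\eta_\tau P_3\Pi)z_\tau$.

If $\sum_ks_k^2>2$, then $\pi<\Theta<3\pi/2$. By (12), the matrix $P_3P_2P_1$ has determinant $1$ and trace $-(\sigma+1/\sigma)\sin(\Theta-\pi)<0$. Its eigenvalues have negative real part, and the same holds for $X=P_3\Pi$ when $\Pi$ is close to $P_2P_1$.

Lyapunov's theorem gives $W\succ0$ with $X^\top W+WX\prec0$. Every positive step then increases $z^\top Wz$ for $z\ne0$.

At equality in Theorem 3 we have $X=J$, and the norm from Appendix A.4 never decreases.

**Step 3: Nonlinear parametrization.** Now $s_1s_2>c_3$. Identify $\mathbb R^4$ with $\mathbb C^2$, with the real inner product $\langle x,y\rangle=\operatorname{Re}(\bar x^\top y)$. Real $2\times2$ matrices act on it complex-linearly.

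Take $P_1,P_2$ from Appendix A.4 with $n=2$, and put $\Pi_0=P_2P_1$. Let $x$ be a unit vector with $Jx=ix$. By (12) and Proposition 1,

$$\|\Pi_0x\|=1,\qquad\langle\Pi_0x,ix\rangle=s_1s_2.$$

Put $\omega_1=\sqrt{\kappa_3}$. Let $b$ be the positive multiple of $(i\omega_1I-\Pi_0)x$ with $\|b\|^2=\kappa_3-1$. For $\lambda=(\xi,\varphi)\in\mathbb C^2\times\mathbb R$, define

$$\Phi(\xi,\varphi)=\xi+e^{i\varphi}b.$$

The derivative $Y$ is Lipschitz. The matrix $Y^\top Y$ is the identity plus a positive rank-one term of norm $\kappa_3-1$, so its spectrum is $\{1,\kappa_3\}$. With a constant step $\eta$, iteration (14) is

$$\xi\leftarrow\xi-\eta\,\Pi z,\qquad\varphi\leftarrow\varphi-\eta\,\langle ie^{i\varphi}b,\Pi z\rangle.$$

We look for an orbit with $\varphi_\tau=-(\tau-1)\eta\omega$ and $z_\tau=e^{i\varphi_\tau}z_1$. Put $\mu=(1-e^{-i\eta\omega})/\eta$. The update of $\xi$ holds if $z_1=\mu(\mu I-\Pi)^{-1}b$. The update of $\varphi$ then holds if

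$$m(\omega):=\omega^{-1}\big\langle ib,\ \mu\,\Pi(\mu I-\Pi)^{-1}b\big\rangle=1.$$

As a product of two positive definite matrices, $\Pi_0$ has positive eigenvalues. So as $(\eta,\Pi)\to(0,\Pi_0)$, the function $m$ converges, uniformly on compact subsets of $(0,\infty)$, to

$$m_0(\omega)=\big\langle b,\ \Pi_0(i\omega I-\Pi_0)^{-1}b\big\rangle.$$

By the choice of $b$,

$$m_0(\omega_1)=(\kappa_3-1)\,\frac{\sqrt{\kappa_3}\,s_1s_2-1}{\kappa_3+1-2\sqrt{\kappa_3}\,s_1s_2}.$$

This exceeds $1$ exactly when $s_1s_2>c_3$. Since $m_0(\omega)\to0$ as $\omega\to\infty$, there is $\omega_2>\omega_1$ with $m_0(\omega_2)<1$.

For all small $\eta$ and all $\Pi$ near $\Pi_0$, the intermediate value theorem gives $\omega\in(\omega_1,\omega_2)$ with $m(\omega)=1$. The orbit starting at $\lambda_1=(z_1-b,0)$ then has $\|z_\tau\|=\|z_1\|>0$ for all $\tau$. These initial points stay in a bounded set. ∎
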